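# A Convex Problem on Which the Proximal ADMM without Substitution Fails for All Positive Definite Penalty and Proximal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao, Zhao, and Liang proved that a substitution procedure makes the multiblock proximal alternating direction method of multipliers (ADMM) converge. We show that this procedure cannot be traded for a well-chosen fixed penalty matrix and fixed proximal matrices, even when the problem is known and the initial point is random. We construct one three-block problem, with continuously differentiable convex functions and a unique saddle point, on which the uncorrected method fails to converge from almost every initial point. This holds for all positive definite penalty and proximal matrices, all dual step sizes in $(0,1]$, and all fixed block orders. One variable of the first block does not occur in the constraint. The other two blocks miss strong convexity only by an arbitrarily slowly growing factor.

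## 1. Introduction

This paper concerns the separable convex model

$$\min\Big\{\sum_{i=1}^m f_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b\Big\}\tag{1}$$

and the proximal ADMM, whose iteration, or *sweep*, is

$$\begin{cases}x_i^{k+1}=\arg\min\limits_{x_i}\Big\{f_i(x_i)+\frac12\Big\|\sum\limits_{j<i}A_jx_j^{k+1}+A_ix_i+\sum\limits_{j>i}A_jx_j^k-b-H^{-1}\lambda^k\Big\|_H^2+\frac12\|x_i-x_i^k\|_{G_i}^2\Big\},\\[2mm] \lambda^{k+1}=\lambda^k-\tau H\Big(\sum\limits_iA_ix_i^{k+1}-b\Big).\end{cases}\tag{2}$$

For $\tau=1$, this is the G-ADMM procedure of Chao, Zhao, and Liang [1] when no smooth term is linearized. Following He et al. [2], they correct its output by a substitution step. If a saddle point exists, the corrected method G-ADMM-S converges from every initial point, for all $H\succ0$ and $G_i\succ0$ [1, Theorem 4]. We ask whether the substitution can be omitted if the parameters are chosen to suit the problem.

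The known counterexamples do not answer this question. Chen et al. [3] gave a three-block problem on which (2), with $G_i=0$ and $\tau=1$, diverges for every scalar penalty. Xu [4] discussed numerical evidence that nearly singular constraints require very large proximal terms. Recently, Xu and Wang [5] found an attracting periodic orbit for a problem with $A_3=I$. They also showed that every $\tau\in(0,80/119]$ fails on some problem depending on $\tau$.

On the other hand, problem-dependent parameters often restore convergence. A small dual step suffices under an error bound [6], and it repairs the examples in [5]. Suitable proximal terms suffice for three blocks if the second is strongly convex [7].

We construct a single problem of the form

$$\min\big\{f_1(x_1,s)+f_2(x_2)+f_3(x_3)\ \big|\ x_1+x_2+x_3=0\big\},\qquad x_i\in\mathbb R^4,\ s\in\mathbb R,\tag{3}$$

whose first block is $(x_1,s)$. For **every** fixed $H\succ0$, $G_i\succ0$, $\tau\in(0,1]$, and block order, scheme (2) fails to converge on it from **almost every** initial point. For the usual proximal matrices $G_i=r_iI-A_i^THA_i\succ0$, it fails from every initial point with $s\ne0$. G-ADMM-S converges on the same problem from all initial points.

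Linear instability is the mechanism already used in [3]. Convex counterexamples built on infinitely many scales appear in Bolte and Pauwels [8]. Our trapping regions use standard invariant cones and imitate the Neimark–Sacker bifurcation [9]. The additional idea is to use the variable $s$ to force orbits into these regions.

Section 2 collects some preliminaries. Section 3 states the main theorem, constructs the example, and proves divergence. Section 4 bounds the set of exceptional initial points, and Section 5 concludes.

## 2. Preliminaries

A parameter $\pi=(H,G_1,G_2,G_3,\tau,\text{block order})$ is *admissible* if

$$H\succ0,\qquad G_i\succeq0,\qquad G_i+A_i^THA_i\succ0,\qquad 0<\tau\le1.$$

For (3), the third condition says that the last diagonal entry $\kappa$ of $G_1$ is positive. The admissible set is locally compact and is the union of an increasing sequence of compact sets.

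### 2.1. Characterization of a Sweep

Completing the square gives

$$\|(x_1,s)\|_{G_1}^2=\|x_1\|_{\hat G_1}^2+\kappa\sigma^2,\qquad \sigma=s+v^Tx_1,$$

with $\hat G_1\succeq0$ and $v\in\mathbb R^4$. We write a state $w\in\mathbb R^{17}$ as $(z,\sigma)$, where $z=(x,\lambda)$ and $x=(x_1,x_2,x_3)$. Put

$$\hat x=x_1+x_2+x_3,\qquad G=\operatorname{diag}(\hat G_1,G_2,G_3),\qquad (Ux)_i=H\sum_{j\text{ updated after }i}x_j.$$

Regard $f_1$ as a function of $(x_1,\sigma)$. A sweep $(z,\sigma)\mapsto(z^+,\sigma^+)$ is characterized by

$$y_i=\lambda-H\hat x^++\big((G-U)(x-x^+)\big)_i\quad(i=1,2,3),\qquad \lambda^+=\lambda-\tau H\hat x^+,\tag{4}$$

$$\sigma^+=\sigma-y_0/\kappa,\tag{5}$$

where $(y_1,y_0)\in\partial f_1(x_1^+,\sigma^+)$ and $y_i\in\partial f_i(x_i^+)$ for $i=2,3$. Let $W_i\succ0$ be $H$ plus the $i$th diagonal block of $G$. By (4), $y_i+W_ix_i^+$ is a linear function of $z$ and of the blocks updated before $i$.

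The subproblems are strongly convex, so a sweep is continuous in the state and in $\pi$. It is also stable under local perturbations of the functions. Indeed, suppose that a convex function is within $\chi$ of a $\mu$-strongly convex function on the ball of radius $\rho$ about the latter's minimizer. If $4\chi<\mu\rho^2$, then its own minimizers lie in that ball.

### 2.2. Some Notations and a Cone Lemma

Let $P=(P_1,P_2,P_3)$ be symmetric matrices with $0\preceq P_i\preceq I$, and supplement (4) with

$$x_i^+=P_i(x_i^++y_i)+\Delta_i.$$

These equations can be solved block by block. Indeed, if $\xi=P_iq$ with $q=\xi-W_i\xi$, then $-\xi^TW_i\xi=q^TP_i(I-P_i)q\ge0$, so $\xi=0$. Hence

$$z^+=T(P)z+O(\|\Delta\|),\tag{6}$$

uniformly in $P$ and locally uniformly in $\pi$, where the matrix $T(P)$ is smooth in $(P,\pi)$.

For a triple $B$ of positive definite matrices, put $P(B)_i=(I+B_i)^{-1}$ and $T[B]=T(P(B))$. Thus $T[B]$ is the sweep for the functions $\frac12x_i^TB_ix_i$.

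A nonzero semisimple eigenvalue $\zeta$ is *dominant* if all eigenvalues other than $\zeta,\bar\zeta$ have smaller modulus. Consider a continuous family of real matrices $T$, indexed by $t\in[0,1]$ and by $\pi$ in a compact set. Suppose that it has a continuous dominant eigenvalue $\zeta$, and that either $\zeta$ is always simple and nonreal or the family is constant.

Let $N_t(z)$ be the norm of the spectral component of $z$ belonging to $\zeta$. Let $\Pi$ be the spectral projector for the eigenvalues other than $\zeta,\bar\zeta$. By compactness, these have modulus less than $\vartheta|\zeta|$ for a fixed $\vartheta<1$. Put

$$N_t'(z)=\sum_{n\ge0}(\vartheta|\zeta|)^{-n}\|T^n\Pi z\|.$$

Both seminorms are continuous in $(t,\pi)$, their sum is uniformly equivalent to $\|z\|$, and

$$N_t(Tz)=|\zeta|N_t(z),\qquad N_t'(Tz)\le\vartheta|\zeta|N_t'(z).\tag{7}$$

**Lemma 1.** *Given $\alpha,\varepsilon>0$, every sufficiently small $\beta>0$ has the following property. Let $t(\rho)\in[0,1]$ be $\beta$-Lipschitz in $\ln\rho$. Write $N(z)=N_{t(\|z\|)}(z)$, and define $N'(z)$ likewise. Suppose that $z\ne0$ and $\|z^+-Tz\|\le\beta\|z\|$, where $T$ and $\zeta$ are taken at $t(\|z\|)$.*

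*(a) If $N'(z)\le\alpha N(z)$, then $N'(z^+)\le\alpha N(z^+)$ and $\big|N(z^+)/N(z)-|\zeta|\big|\le\varepsilon$.*

*(b) Otherwise, $N'(z^+)\le(\vartheta|\zeta|+\varepsilon)N'(z)$.*

*Proof.* Put $t=t(\|z\|)$. Either $\|z^+\|\le\beta\|z\|$ or $|t(\|z^+\|)-t|=O(\beta\ln(1/\beta))$. In both cases, $N(z^+)-N_t(Tz)$ and $N'(z^+)-N_t'(Tz)$ are $o(1)\|z\|$, uniformly as $\beta\to0$. Moreover, $\|z\|=O(N(z))$ in (a) and $\|z\|=O(N'(z))$ in (b). The assertions now follow from (7). □

## 3. Example and Divergence Analysis

Let $\mathcal S_\pi\subset\mathbb R^{17}$ be the set of initial points from which the primal iterates of (2), applied to (3), converge.

**Theorem 1.** *Let $\omega:(0,\infty)\to[2,\infty)$ be nonincreasing and unbounded. There are continuously differentiable convex functions $f_1,f_2,f_3$ such that the origin is the only saddle point of (3),*

$$\omega(\|x\|)^{-1}I\preceq\nabla^2f_i(x)\preceq\omega(\|x\|)I\qquad(x\ne0,\ i=2,3),\tag{8}$$

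*and the following hold for every admissible $\pi$.*

*(i) The complement of $\mathcal S_\pi$ has interior points arbitrarily close to the origin.*

*(ii) If all $G_i\succ0$, then $\mathcal S_\pi$ is meagre and has Hausdorff dimension at most $16$. In particular, it has measure zero.*

*(iii) If $G_1$ does not couple $s$ with $x_1$, that is, $v=0$, then $\mathcal S_\pi\subset\{s=0\}$.*

*(iv) From any initial point outside $\mathcal S_\pi$, the objective values do not tend to the optimal value, and $\|w^{k+1}-w^k\|$ does not tend to zero.*

By (8), the strong convexity assumed in [7] cannot be weakened by any unbounded factor near the solution. The proof has three main steps, one in each subsection below:

1. For each $\pi$, find quadratic functions, arbitrarily close to one fixed degenerate triple, for which a rotating mode loses stability.
2. Place these quadratics on successive scales, together with terms in $s$ that excite the rotating modes.
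3. Show that a convergent orbit with $\sigma^k\neq0$ for all $k$ would be trapped on one of these scales.

### 3.1. Verification of an Unstable Mode

Let $V=\operatorname{span}(e_1,e_2)\subset\mathbb R^4$. For $a\in\mathbb R$, let $P^a$ be the triple of orthogonal projectors onto

$$V_1=V,\qquad V_2=\operatorname{span}(e_2+ae_1),\qquad V_3=\operatorname{span}(e_1).$$

Then $T(P^a)$ is the sweep for the indicator functions of these subspaces. Put

$$\mathcal N_a=\{z\mid x_i\in V_i,\ \hat x=0,\ \lambda\in V^\perp\}.$$

Since $V=V_2\oplus V_3$, the map $z\mapsto x_1+\lambda$ is an isomorphism from $\mathcal N_a$ onto $\mathbb R^4$.

**Lemma 2.** *For every $a$ and every admissible $\pi$, the number $1$ is a dominant eigenvalue of $T(P^a)$, with eigenspace $\mathcal N_a$.*

*Proof.* After one sweep, $x_i\in V_i$. Let $\hat\lambda$ be the $H$-orthogonal projection of $H^{-1}\lambda$ onto $V$, and let the columns of $Z_i$ be a basis of $V_i$. Updating block $i$ multiplies $\hat x-\hat\lambda$ by

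$$F_i=I-Z_i(Z_i^TW_iZ_i)^{-1}Z_i^TH.$$

On the plane $V$ with the $H$-inner product, $F_i$ is self-adjoint, $0\preceq F_i\preceq I$, and $F_1\prec I$. If $F$ is their composition in the order of updating, then

$$\hat x^+-\hat\lambda=F(\hat x-\hat\lambda),\qquad \hat\lambda^+=\hat\lambda-\tau\hat x^+.$$

It suffices to prove that this recursion is stable. Indeed, $z^+-z$ is linear in $(\hat x,\hat\lambda)$, so the powers of $T(P^a)$ then converge to a projector onto $\mathcal N_a$.

Each eigenvalue $\mu$ of $F$ has modulus $\rho<1$ and contributes the roots of $\zeta^2-q\zeta+\mu$, where $q=1+\mu-\tau(1-\mu)$. By the Schur–Cohn criterion, both roots lie in the open unit disc if $|q-\bar q\mu|<1-\rho^2$. The left side is convex in $\tau$ and equals $1-\rho^2$ at $\tau=0$. We therefore need only the case $\tau=1$:

$$2\rho|1-\mu|<1-\rho^2.\tag{9}$$

This is immediate if $\rho<1/3$ or $\mu\ge0$.

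Suppose that $\mu<0$. Then $\mu\ge\operatorname{tr}F$, because $\det F\ge0$. The trace is affine in each factor, so its minimum over $0\preceq F_i\preceq I$ is attained at orthogonal projectors. There it is either nonnegative or of the form $\cos\phi_1\cos\phi_2\cos(\phi_1+\phi_2)\ge-1/8$. Hence $\rho<1/3$.

Finally, suppose that $\mu$ is nonreal and $\rho\ge1/3$. Identify $V$ isometrically with $\mathbb C$ and write $F_i\xi=p_i(\xi+t_i\bar\xi)$, where $p_i>0$ and $|t_i|<1$. Since $p_i(1+|t_i|)\le1$,

$$\rho^2=\det F\le\prod_i\frac{1-|t_i|}{1+|t_i|}\le e^{-2\sum_i|t_i|}.$$

The complex-linear part of $F$ is multiplication by $p=p_1p_2p_3(1+c)$, where

$$|c|\le\sum_{i<j}|t_i||t_j|\le(\ln\rho)^2/3<1.$$

The trace and determinant give $\operatorname{Re}\mu=\operatorname{Re}p>0$ and $\rho\le|p|$. Thus $\cos\arg\mu\ge\cos\arg p\ge1-|c|^2$. Using $(\ln\rho)^2\le(1-\rho)^2/\rho$, we obtain

$$\begin{aligned}4\rho^2|1-\mu|^2&\le4\rho^2(1-\rho)^2+\tfrac89\rho(1-\rho)^4\\&<4\rho^2(1-\rho)^2+(1+3\rho)(1-\rho)^3=(1-\rho^2)^2.\end{aligned}$$

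This is (9). □

**Lemma 3.** *Fix an admissible $\pi$ and a neighbourhood of $P^0$. There is a smooth path $B(t)$, $0\le t\le1$, of positive definite triples with $P(B(t))$ in this neighbourhood and with the following properties.*

*(a) $T[B(t)]$ has a simple nonreal dominant eigenvalue $\zeta(t)$, and $|\zeta(0)|<1<|\zeta(1)|$.*

*(b) At $t=0$, let $u,\tilde u$ be right and left eigenvectors for $\zeta(0)$ with $\tilde u^Tu=1$, and let $u_1$ be the $x_1$-component of $u$. Define $J$ by the rule that replacing $y_1=B_1x_1^+$ with $y_1=B_1x_1^++d$ adds $Jd$ to $z^+$. Then some $d\in\mathbb R^4$ satisfies*

$$\tilde u^TJd\ne0,\qquad d^Tu_1\ne0.\tag{10}$$

*Proof.* Choose a small $a$ with $(e_2+ae_1)^THe_1\ne0$. For primal parts $x,\tilde x$ of elements of $\mathcal N_a$, write

$$\tilde x^T(G-U)x=\tilde x_1^T(S+\Omega)x_1,$$

with $S$ symmetric and $\Omega$ skew-symmetric on $V$. Because the three blocks sum to zero, in every block order we have

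$$x^TUx=-\tfrac12\sum_i\|x_i\|_H^2,\qquad \tilde x^TUx-x^TU\tilde x=\pm(\tilde x_2^THx_3-x_2^TH\tilde x_3).$$

Hence $S\succ0$ and $\Omega\ne0$. The eigenvalues $\xi,\bar\xi$ of $(S+\Omega)^{-1}S$ are therefore nonreal, with positive real part.

Identify $V$ and $V^\perp$ with $\mathbb R^2$. Let $E$ be the compression of $(\tau H)^{-1}$ to $V^\perp$, and put $L=E^{1/2}S^{1/2}$. Keep the projectors in blocks 2 and 3. For $\theta,t>0$, give block 1 the function

$$(p,q)\mapsto\frac1{2\theta t}\|q+\theta Lp\|_{E^{-1}}^2,\qquad (p,q)\in V\times V^\perp.$$

Its gradient $(p',q')$ is determined by

$$p'=\theta L^Tq',\qquad q=\theta(tEq'-Lp).\tag{11}$$

So the corresponding matrix $P_1$ extends smoothly to $\theta=0$, where it is the projector onto $V$.

By Lemma 2 and the smoothness of separated spectral projectors [10, Chapter II], $\mathcal N_a$ continues to an invariant subspace depending smoothly on $(\theta,t)$. On this subspace, $z^+-z=\theta(\dot x,\dot\lambda)+O(\theta^2)$ with $(\dot x,\dot\lambda)\in\mathcal N_a$, and (4) gives $q'=\lambda+O(\theta)$.

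Pair the first equations in (4) with $\tilde x$. Multiply the last one by $(\tau H)^{-1}$ and project it onto $V^\perp$. Using (11), the first-order terms satisfy

$$(S+\Omega)\dot x_1=-L^T\lambda,\qquad E\dot\lambda=Lx_1-tE\lambda.$$

Since $L^TE^{-1}L=S$, this system has the eigenvalues

$$\mu_\pm=-t/2\pm\sqrt{t^2/4-\xi}$$

and their conjugates. These four numbers are distinct and nonreal, and $\operatorname{Re}\mu_+>\operatorname{Re}\mu_-$. The real part of $\mu_+$ is positive for small $t$. It is negative for large $t$, because $\mu_+=-\xi/t+O(t^{-3})$.

Let $t$ run through a compact interval from a large value to a small positive one, and fix a sufficiently small $\theta$. Then $\zeta=1+\theta\mu_++O(\theta^2)$ has the properties in (a). They persist when each $P_i$ is replaced by $(1-2\varepsilon)P_i+\varepsilon I$ with $\varepsilon>0$ small. This gives a path of positive definite triples along which only $B_1$ varies.

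At some point of the path, $|\zeta|<1$ and $\zeta'\ne0$. Start the path there and reparametrize it by $[0,1]$. Differentiation gives

$$0\ne\zeta'(0)=\zeta(0)\,\tilde u^TJB_1'(0)u_1.$$

Thus each condition in (10) excludes only a proper subspace of $\mathbb R^4$, which proves (b). □

### 3.2. Trapping Property

We first study a term that drives $\sigma$ down to a level $s_0$ and then stops. The stop always excites the rotating mode.

**Lemma 4.** *Let $B(t)$ be given by Lemma 3 for a parameter $\pi_0$. There are a compact neighbourhood $\mathcal K$ of $\pi_0$ on which Lemma 3(a) holds, a vector $c$, and a constant $C$ with the following property. Given $s_0,\eta,M>0$, let $\epsilon>0$ be sufficiently small. Put $q_i(x)=\frac12x^TB_i(0)x$, and apply (2), with $\pi\in\mathcal K$, to*

$$f_1=q_1(x_1)+\epsilon\max\{0,\ s+c^Tx_1-Mq_1(x_1)-s_0\},\qquad f_2=q_2,\qquad f_3=q_3.\tag{12}$$

*Then all orbits starting in*

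$$\mathcal E=\{\|z\|\le\eta,\ 2s_0\le\sigma\le3s_0\}$$

*satisfy $\|z^k\|\le C\eta$ and $s_0/2\le\sigma^k\le3s_0$. Moreover, there is $s'<s_0$ such that, uniformly over $\mathcal K$ and $\mathcal E$, we have $z^k\to0$ and eventually*

$$N_0'(z^k)<N_0(z^k),\qquad \sigma^k<s'.$$

*Proof.* Take $d_0$ from Lemma 3(b). Choose a compact neighbourhood of $(\pi_0,d_0)$ on which Lemma 3(a) and (10) hold. Constants denoted by $C$ are uniform over this neighbourhood and do not depend on $\delta,s_0,\eta,M$, or $\epsilon$.

Let $\delta>0$ be small in terms of these constants, and put $c=v(\pi_0)+\delta d_0$. Choose $\mathcal K$ so that $(\pi,d)$ stays in the neighbourhood, where $d=(c-v)/\delta$. Write $T=T[B(0)]$, $N=N_0$, and $N'=N_0'$.

For $\epsilon M\le1$, the function $f_1$ is a maximum of two convex quadratics. Put

$$b_k=\delta d^Tx_1^k-Mq_1(x_1^k),\qquad \psi_k=\sigma^k-s_0+b_k.$$

The sweep reads

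$$z^k=Tz^{k-1}+\nu_kJ\big(\delta d-MB_1(0)x_1^k\big),\qquad \sigma^k=\sigma^{k-1}-\nu_k/\kappa.\tag{13}$$

Here $\nu_k\in[0,\epsilon]$, with $\nu_k=\epsilon$ if $\psi_k>0$ and $\nu_k=0$ if $\psi_k<0$.

By (7), $T$ contracts the norm $N+N'$. For small $\epsilon$, it follows that $\|z^k\|\le C(\rho^k\eta+\delta\epsilon)$ with a fixed $\rho<1$. Hence, from some time $k_1=O(\ln(1/\epsilon))$ on,

$$\|z^k\|\le C\delta\epsilon,\qquad |b_k|\le C\delta\|z^k\|,\qquad \|MB_1(0)x_1^k\|\le\delta.$$

Before $k_1$, $\sigma$ decreases by only $O(\epsilon\ln(1/\epsilon))$. After $k_1$, it decreases only when $\psi_k\ge0$. This gives the stated bounds on $z^k$ and $\sigma^k$.

Let $k_2$ be the first $k\ge k_1$ with $\psi_k\le0$. It exists and is of order $1/\epsilon$. Summing (13) from $k_1$ to $k_2$ gives

$$\tilde u^Tz^{k_2}=\delta\epsilon\,\tilde u^TJd\,\Big(\frac{\nu_{k_2}}\epsilon+\frac\zeta{1-\zeta}\Big)+o(\epsilon),$$

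uniformly as $\epsilon\to0$. The bracket has imaginary part $\operatorname{Im}\zeta/|1-\zeta|^2\ne0$. Thus $z^{k_2}$ is a nonzero point of a cone $N'\le\alpha N$, where $\alpha$ is independent of $\delta$.

Suppose that $k>k_2$ and $\psi_{k-1}\le0$. If $\nu_k>0$, then $0\le\psi_k\le-\nu_k/\kappa+b_k-b_{k-1}$. In all cases, therefore,

$$\nu_k\le C\delta(\|z^k\|+\|z^{k-1}\|)\le C\delta^2\epsilon<\epsilon,$$

and so $\psi_k\le0$. By induction, for all $k>k_2$,

$$\psi_k\le0,\qquad \|z^k-Tz^{k-1}\|\le C\delta^2\|z^{k-1}\|.\tag{14}$$

For small $\delta$, Lemma 1(a) shows that $z^k$ stays in the cone, never vanishes, and tends to zero.

For a nonzero $z$ in the cone,

$$T^nz=2\operatorname{Re}\big(\zeta^n(\tilde u^Tz)u\big)+o(|\zeta|^n).$$

Since $\zeta$ is nonreal and $d^Tu_1\ne0$, we have $d^T(T^nz)_1>0$ for some $n$. By compactness, there is $n_0$ with $\max_{n\le n_0}d^T(T^nz)_1\ge\|z\|/C$ on the cone. For small $\delta$, (14) then gives

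$$\max_{n\le n_0}b_{k+n}\ge\delta\|z^k\|/C-O(\|z^k\|^2)>0$$

for large $k$. Because $\psi_{k+n}\le0$, the nonincreasing sequence $\sigma^k$ falls strictly below $s_0$. Hence eventually $\nu_k=0$, and then $N'(z^k)/N(z^k)\to0$.

Choose $C_0$ with $\delta d^Tx_1\le C_0N(z)$ whenever $N'(z)\le N(z)$. We have shown that every orbit enters

$$\{(\pi,z,\sigma)\mid N'(z)<N(z),\ \sigma+C_0N(z)<s_0\}.$$

This set is open and invariant, and the sweep acts on it by $(z,\sigma)\mapsto(Tz,\sigma)$. By compactness of $\mathcal K\times\mathcal E$, all orbits have entered it by a common time. This proves the uniform assertions. □

**Form of the example.** Let $Q(\ell)$, $\ell\in\mathbb R$, be a smooth path of positive definite triples, equal to $(I,I,I)$ for $\ell\le0$, with

$$\|Q_i'\|,\ \|Q_i''\|\le\min\{1,\lambda_{\min}(Q_i)/6\}.\tag{15}$$

Put $h_i(x)=\frac12x^TQ_i(-\ln\|x\|)x$ and $h_i(0)=0$. For $x\ne0$, differentiation gives

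$$\|\nabla h_i(x)-Q_ix\|\le\tfrac12\|Q_i'\|\|x\|,\qquad \|\nabla^2h_i(x)-Q_i\|\le\tfrac52\|Q_i'\|+\tfrac12\|Q_i''\|.$$

Consequently,

$$\tfrac12Q_i\preceq\nabla^2h_i(x)\preceq\tfrac32Q_i,\qquad \|\nabla h_i(x)\|\le\|x\|\big(2+\big|\ln\|x\|\big|\big).\tag{16}$$

So $h_i$ is convex and continuously differentiable.

Let $s_j=10^{-j}$. We take $f_2=h_2$, $f_3=h_3$, and

$$f_1(x_1,s)=h_1(x_1)+\sum_{j\ge1}\sum_\pm\epsilon_j\varphi_j(\psi_j^\pm),\qquad \psi_j^\pm=\pm(s+c_j^Tx_1)-M_jh_1(x_1)-s_j.\tag{17}$$

Here $\epsilon_j,M_j>0$, and $\varphi_j$ is a smooth convex function that vanishes on $(-\infty,0]$ and has slope $1$ on $[s_j,\infty)$. We call the summands *gates*. Gate $(j,\pm)$ is *open* where $\psi_j^\pm>0$, and at most one gate of each index is open at any point. Put

$$\Lambda_j=\sum_{i\ge j}\epsilon_i(1+M_i+\|c_i\|),$$

and require $\Lambda_1\le1/2$.

The gradient series in (17) then converges locally uniformly. Moreover,

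$$\varphi_j(\psi_j^\pm)+M_jh_1=\sup_{0\le\nu\le1}\Big\{\nu\big(\pm(s+c_j^Tx_1)-s_j\big)+(1-\nu)M_jh_1-\varphi_j^*(\nu)\Big\}$$

is convex, and $2\sum_j\epsilon_jM_j\le1$. So $f_1$ is convex and continuously differentiable, and it remains so if some gates are deleted.

Each $f_i$ is even, vanishes at the origin, and is positive elsewhere. Hence the origin is the only solution of (3), and the only multiplier is $\nabla h_2(0)=0$.

**Lemma 5.** *For each compact set of admissible parameters there is a constant $C$, independent of the choices in (15) and (17), with the following property. Consider a sweep in which all gates of index below $j$ are deleted or are closed at the new point. Suppose that $\Lambda_j\le\|z\|\le1$. Then*

$$\|z^+\|\le C\|z\|,\qquad \|y_1-\nabla h_1(x_1^+)\|\le C\Lambda_j,$$

$$\|z^+-T[Q(-\ln\|z\|)]z\|\le C(\beta\|z\|+\Lambda_j),$$

*where $\beta$ is any bound for all $\|Q_i'(\ell)\|$ on $\ell\ge-\ln(C\|z\|)$.*

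*Proof.* By (17), $y_1=\theta\nabla h_1(x_1^+)+e$, where $1-\Lambda_j\le\theta\le1$ and $\|e\|\le(1+\|v\|)\Lambda_j$. Pair the $i$th equation in (4) with $x_i^+$, in the order of updating, and use $x^T\nabla h_i(x)\ge0$ and $W_i\succ0$. This gives $\|z^+\|+\sum_{i=1}^3\|y_i\|\le C\|z\|$. Since $\theta\ge1/2$, the second assertion follows.

Now apply (6) with $P=P(Q(-\ln\|z\|))$. The defect is $\Delta_i=P_i\big(Q_i(-\ln\|z\|)x_i^+-y_i\big)$. Therefore

$$\|\Delta_i\|\le\beta\|x_i^+\|\Big(1+\Big|\ln\frac{\|x_i^+\|}{\|z\|}\Big|\Big)+C\Lambda_j\le C(\beta\|z\|+\Lambda_j).\qquad\square$$

**Choice of the data.** Cover the $n$th compact set of parameters by finitely many neighbourhoods from Lemma 4, using paths with $\|P(B(t))-P^0\|\le1/n$. Listing these covers successively gives a sequence $(\mathcal K_j,B^j,c_j)$ such that

$$\max_t\|P(B^j(t))-P^0\|\to0,\qquad\text{each admissible }\pi\text{ lies in infinitely many }\mathcal K_j.\tag{18}$$

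Apply Lemma 1 to $T[B^j(t)]$ on $\mathcal K_j$, with $\alpha=1$ and a small $\varepsilon$. We obtain $\beta_j\le1$ and $C_j\ge2$ such that, for the steps covered by part (a) with $\beta=\beta_j$:

- $N$ decreases if $t=0$ and increases if $t=1$;
- $N(z^+)/N(z)$ and $N(z)/\|z\|$ lie in $[1/C_j,C_j]$.

Enlarge $C_j$ so that it exceeds the constants of Lemmas 4 and 5 for $\mathcal K_j$. All these data are fixed before any scale is chosen.

We now define $Q$ in stages, as the radius $\rho=e^{-\ell}$ decreases. From stage $j$ on, we move $Q$ so slowly that (15) holds and

$$\|Q_i'\|\le\min\{1/j,\ \beta_j/(2C_j)\}.\tag{19}$$

Any smooth compact path of positive definite triples can be traversed this slowly, starting and ending at rest. Each stage also sets a tolerance $\chi_j>0$ for the later gates. Put $\chi_0=1/2$. Stage $j$ has four steps.

*Step 1 (approach).* Keep $Q$ constant until all matrices to be used in this stage have their eigenvalues in $[2/\omega(\rho),\omega(\rho)/2]$. Then move $Q$ to $B^j(0)$, with $P(Q)$ following a line segment. Choose $R_j\le s_j$ below the radius reached, such that

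$$(\|c_i\|+\|v\|)R_j\le s_j/4\qquad(i\le j,\ \pi\in\mathcal K_j).\tag{20}$$

Put $\eta_j=R_j/(2C_j)$ and $\mathcal E_j=\{\|z\|\le\eta_j,\ 2s_j\le\sigma\le3s_j\}$.

*Step 2 (gate).* Choose $r_j<R_j$ with

$$r_j(3+|\ln r_j|)\le s_j\eta_j,\qquad (\|c_j\|+j)r_j\le s_j/2.\tag{21}$$

Keep $Q$ constant down to radius $r_j$. This determines $h_1$ on $\|x\|\ge r_j$, so we can choose $M_j$ with

$$M_jh_1(x)\ge j+\|c_j\|\|x\|\qquad(\|x\|\ge r_j).\tag{22}$$

Choose $\epsilon_j$ small enough for Lemma 4 with $(s_0,\eta,M)=(s_j,\eta_j,M_j)$, and such that

$$\epsilon_j(1+M_j+\|c_j\|)\le2^{-j}\min_{1\le i\le j}\min\{\chi_{i-1},s_i\eta_i\}.$$

In the finished construction, this ensures

$$\Lambda_j\le\min\{\chi_{j-1},s_j\eta_j\}.\tag{23}$$

*Step 3 (entry).* Take $s'<s_j$ from Lemma 4 and put $\rho^+=R_j(s_j-s')/(s_jC_j^2)$. By that lemma and compactness, there are $n$ and $\rho^->0$ such that all orbits of the model (12) from $\mathcal E_j$ satisfy, at time $n$,

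$$N_0'(z)<N_0(z),\qquad \rho^-<N_0(z)<\rho^+,\qquad 0<\sigma<s'.\tag{24}$$

Their primal parts stay in a compact subset of the interior of $\{\|x_i\|\le R_j,\ 0\le s\le4s_j\}$. On this region, (20) shows that gate $(j,-)$ and all earlier gates vanish. The later gates contribute at most $\Lambda_{j+1}$.

We can therefore make the final functions arbitrarily close to (12), uniformly on the region. To do so, keep $Q$ constant down to a sufficiently small radius, choose $\varphi_j$ sufficiently close to $\max\{0,\cdot\}$, and take $\chi_j$ small. By (16), the error bound does not depend on how $Q$ is continued.

By the stability noted in Section 2.1, these choices can be made so that (24) also holds at time $n$ for the final functions, for all $\pi\in\mathcal K_j$ and all initial points in $\mathcal E_j$. In any case, keep $Q$ constant at least down to radius $\rho^-/C_j^2$.

*Step 4 (trap).* Move $Q$ along $B^j(t(\rho))$, where $t$ goes from $0$ to $1$ and is $\beta_j$-Lipschitz in $\ln\rho$. Extend $t$ by constants. Denote by $C_j^2\rho_0$ the radius at which $t=1$ is reached, and keep $Q$ constant from there down to $\rho_0/C_j$. Decrease $\chi_j$ so that

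$$\chi_j\le\frac{\beta_j\rho_0}{2C_j^2},\qquad \chi_j\le\frac{\kappa(s_j-s')}2\quad\text{on }\mathcal K_j.\tag{25}$$

Since $R_j\to0$, this defines the example completely. Step 1 and (16) give (8). Also, $P(Q(\ell))\to P^0$ and $Q'(\ell)\to0$ as $\ell\to\infty$.

By (21) and (22), if gate $(j,\pm)$ is open at a point with $|s|\le j$, then

$$\|x_1\|<r_j,\qquad\text{and}\qquad \pm\sigma>s_j/2\ \text{ provided that }\|v\|\le j.\tag{26}$$

Suppose that both conclusions apply to every gate open at the new point of a sweep. Then (5) gives

$$\operatorname{sign}\sigma^+=\operatorname{sign}\sigma,\qquad |\sigma^+|\le|\sigma|.\tag{27}$$

**Theorem 2.** *Let $\pi\in\mathcal K_j$ and $j\ge\|v\|$. Every orbit that visits $\mathcal E_j$ satisfies $\liminf_k\|z^k\|>0$.*

*Proof.* Use the notation of stage $j$. By (24), the orbit enters

$$\mathcal T=\{N'(z)\le N(z),\ \rho_0\le N(z)\le\rho^+,\ |\sigma|\le s'\}.$$

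It suffices to show that $\mathcal T$ is invariant. On $\mathcal T$ we have $\rho_0/C_j\le\|z\|\le C_j\rho^+$, so $Q(-\ln\|z\|)=B^j(t(\|z\|))$.

Perform a sweep from a point of $\mathcal T$ with the gates of index at most $j$ deleted. Lemma 5, (19), (23), and (25) give

$$\|z^+\|\le C_j^2\rho^+,\qquad \|z^+-T[B^j(t(\|z\|))]z\|\le\beta_j\|z\|.$$

Also, $|\sigma^+-\sigma|\le\Lambda_{j+1}/\kappa\le(s_j-s')/2$. By (20) and the choice of $\rho^+$,

$$|\sigma^+|+(\|c_i\|+\|v\|)\|x_1^+\|\le s'+\tfrac34(s_j-s')<s_j\qquad(i\le j).$$

The deleted gates are thus closed at the new point. It satisfies the optimality conditions for the full problem, so it is the true next iterate. The same inequality gives $|s^+|<1$, and (27) yields $|\sigma^+|\le s'$.

Lemma 1(a) preserves the cone. If $N(z)\ge\rho^+/C_j$, then $t=0$ and $N$ decreases. Otherwise $N(z^+)\le C_jN(z)\le\rho^+$. If $N(z)\le C_j\rho_0$, then $t=1$ and $N$ increases. Otherwise $N(z^+)\ge N(z)/C_j\ge\rho_0$. □

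### 3.3. Divergence Result

We now show that $\sigma^k$ cannot tend to zero through positive values while the orbit converges and avoids the sets $\mathcal E_j$.

**Theorem 3.** *For every admissible $\pi$, if the primal iterates converge, then $\sigma^k=0$ for some $k$.*

*Proof.* The gradients are continuous, so (4) shows that $\lambda^k$ converges too. The limit is a saddle point, and hence $w^k\to0$.

Suppose that $\sigma^k\ne0$ for all $k$. For large $k$, we have $|s^k|\le1$, and the finitely many gates of index below $\|v\|$ are closed. Thus (26) and (27) apply. Since the functions are even, we may assume that $\sigma^k$ is positive and nonincreasing for $k\ge k_0$.

Let $T_0=T(P^0)$, and let $N,N'$ be the seminorms of its dominant eigenvalue $1$. By (4), $x_1^++y_1$ is a linear function of $(z,z^+)$. When $z=z^+\in\mathcal N_0$, it equals $x_1+\lambda$, which determines $z$. Hence there are $\alpha,\beta,c_*>0$ such that

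$$N'(z)\le\alpha N(z),\quad \|z^+-T_0z\|\le\beta\|z\|\quad\Longrightarrow\quad \|x_1^++y_1\|\ge c_*\|z\|.\tag{28}$$

Decrease $\beta$ so that Lemma 1 applies to $T_0$ with $\varepsilon=(1-\vartheta)/2$.

Take a large $j$ with $\pi\in\mathcal K_j$, as (18) permits. All constants below are independent of $j$. Consider the interval of times

$$I_j=\{k\ge k_0\mid 2s_j\le\sigma^k\le3s_j\}.$$

By (26), a sweep ending with $\sigma\le3s_j$ has no open gate of index below $j$. It therefore decreases $\sigma$ by at most $\Lambda_j/\kappa\le s_j\eta_j/\kappa$. Since $\sigma$ changes only when a gate is open, at least

$$\kappa/\eta_j-2\tag{29}$$

sweeps within $I_j$ have an open gate.

By Theorem 2, the orbit does not visit $\mathcal E_j$, so $\|z^k\|>\eta_j$ on $I_j$. Also, $\max_{k\in I_j}\|z^k\|\to0$ as $j\to\infty$. Recall that $P(Q)\to P^0$, $Q'\to0$, and $\Lambda_j\le s_j\eta_j$. For large $j$, Lemma 5 therefore gives

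$$\|z^{k+1}-T_0z^k\|\le\beta\|z^k\|$$

for all sweeps within $I_j$.

Outside the cone $N'\le\alpha N$, the quantity $N'(z^k)$ is comparable to $\|z^k\|$, and it decreases geometrically by Lemma 1(b). This can last for only $O(\ln(1/\eta_j))$ sweeps. By Lemma 1(a), any remaining sweeps within $I_j$ start in the cone. For these, (28) gives $\|x_1^++y_1\|\ge c_*\eta_j$.

On the other hand, an open gate forces $\|x_1^+\|<r_j$. Then (16), (21), and Lemma 5 give

$$\|x_1^++y_1\|\le s_j\eta_j+C\Lambda_j\le(1+C)s_j\eta_j<c_*\eta_j.$$

So only $O(\ln(1/\eta_j))$ sweeps within $I_j$ have an open gate. Since $\eta_j\to0$, this contradicts (29). □

## 4. Exceptional Initial Points

*Proof of Theorem 1.* The regularity of the functions, the uniqueness of the saddle point, and (8) were established in Section 3.2.

(i) As noted in the proof of Theorem 3, convergence of the primal iterates implies $w^k\to0$. By (18) and Theorem 2, infinitely many of the sets $\mathcal E_j$ are therefore disjoint from $\mathcal S_\pi$. These sets have nonempty interior and shrink to the origin.

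(ii) Let $\Phi$ denote the sweep. Theorem 3 gives

$$\mathcal S_\pi\subset\bigcup_{k\ge0}\Phi^{-k}(\{\sigma=0\}).\tag{30}$$

If all $G_i\succ0$, then $G-U$ is invertible, being block triangular in the order of updating. Equations (4) and (5) then express $w$ as a linear function of $w^+$ and of the gradients at $w^+$. Hence $\Phi$ is a homeomorphism, and the union in (30) is meagre.

For $i=2,3$, the gradient $\nabla f_i$ is smooth away from the origin. By (26), only finitely many gates are open near any point with $x_1\ne0$, so $\nabla f_1$ is smooth there. Its restriction to $\{x_1=0,\ s\ne0\}$ is also smooth, because locally $\varphi_j'(|s|-s_j)=1$ for all but finitely many $j$.

Thus $\mathbb R^{17}$ splits into finitely many pieces on each of which $\Phi^{-1}$ is locally Lipschitz. Such a map does not increase Hausdorff dimension. So the union in (30) has dimension at most $16$.

(iii) By (21) and (22), $M_jh_1(x)-\|c_j\|\|x\|\ge-s_j/2$ for all $x$. Hence gate $(j,\pm)$ can be open only where $\pm s>0$. If $v=0$, then $\sigma=s$, and (5) shows that every sweep preserves the sign of $s$. Theorem 3 gives the assertion.

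(iv) Let $X=(x_1,s,x_2,x_3)$, and let $f(X)$ be the objective. It is convex, vanishes at the origin, and is positive elsewhere. So $f(X)/\|X\|$ has a positive lower bound outside each neighbourhood of the origin. In particular, $f(X^k)\to0$ implies $X^k\to0$.

Suppose instead that $w^{k+1}-w^k\to0$, and write the constraint as $AX=0$. By (4) and (5),

$$AX^k\to0,\qquad \nabla f(X^k)-A^T\lambda^k\to0.$$

Moreover, $\lambda^k=\nabla h_2(x_2^k)+o(1)=O(1+\|X^k\|)$. Convexity gives

$$f(X^k)\le(X^k)^T\nabla f(X^k)=o(1+\|X^k\|),$$

and again $X^k\to0$. In either case, the initial point belongs to $\mathcal S_\pi$. □

## 5. Conclusion

We have constructed one three-block convex problem on which the proximal ADMM fails from almost every initial point, for all fixed positive definite penalty and proximal matrices, all dual steps in $(0,1]$, and all fixed block orders. G-ADMM-S converges on this problem. The substitution step therefore cannot be removed from the convergence theorem of [1], even if the matrices are tuned to the problem and a null set of initial points is excluded.

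The example uses infinitely many scales and one unconstrained variable. Its oscillations can be extremely small, so it does not predict failure at a given numerical tolerance. The theorem does not cover parameters that vary with the iteration, dual steps larger than one, or averaged or best iterates.
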